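\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\norm}[1]{\left\|#1\right\|}
\newcommand{\inp}[2]{\left\langle#1,#2\right\rangle}
\newcommand{\Exp}[1]{{\rm E}\left[#1\right]}
\newcommand{\Prob}{\mathbf{Prob}}
\newcommand{\alg}[1]{{\sf #1}}
\newcommand{\unb}{\tau^*_{\rm unb}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\Diag}{Diag}
\DeclareMathOperator{\tr}{tr}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}

\title{Minimax Survey Sampling up to $\mathcal{O}(d)$ Observations\\ for Any Population with $d$ Auxiliary Variables}
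\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the minimax problem of survey sampling: choose a design and an estimator for a population total when the study variable is close to a linear function of $d$ known auxiliary variables. Solutions are known for symmetric and nearly symmetric populations, for samples of size one, and asymptotically. The general case has remained open. We solve it up to an additive $\mathcal{O}(d)$ term in the sample size, with no assumption on the population. First, we show that exact balance on $d$ variables can be imposed on independent sampling without increasing the variance of any study variable, at the price of $4d+2$ extra observations. Second, we use the resulting negative term in the variance to pay for a deliberate bias. This gives a formula that determines the optimal sample size within $4d+6$ observations, also against adaptive and nonlinear strategies. In the classical model with one size variable, the sample size is thus determined within $10$ observations. In that model the best unbiased strategies make the \emph{odds} of inclusion, rather than the probabilities, essentially proportional to size, and unbiasedness can cost $\Theta(\sqrt{\tau})$ observations out of $\tau$. Finally, an additive error $\mathcal{O}(d)$ is attained in polynomial time, while an additive error $o(d)$ is NP-hard.
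\end{abstract}

\section{Introduction}
This paper is about estimating a sum of $n$ unknown numbers from a few of them. In a survey, each unit typically comes with known auxiliary information, such as its size in an earlier census, which predicts the unknown value imperfectly. The statistician chooses both the sampling design and the estimator. The minimax approach asks for the pair that behaves best when the prediction errors are bounded but otherwise arbitrary.

\subsection{Minimax estimation of a total with auxiliary variables}
Let $u\in\R^n$ and $X\in\R^{n\times d}$ be known, and write $X_i\in\R^d$ for the rows of $X$. We want to estimate $\inp{u}{y}$ for an unknown $y\in\R^n$. A strategy reads some entries of $y$ and returns an estimate $\hat t(y)$. It has \emph{risk at most} $A>0$ if
\begin{equation}\label{eq:problem}
\Exp{\left(\hat t(y)-\inp{u}{y}\right)^2}\le A\,\rho(y)\quad\forall y\in\R^n,
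\qquad\text{where}\quad \rho(y):=\min_{\beta\in\R^d}\norm{y-X\beta}^2 .
\end{equation}
We denote by $\tau^*(A)$ the smallest sample size that allows risk at most $A$, and by $\unb(A)$ the same quantity for unbiased strategies. The minimax risk, as a function of the sample size, is the inverse of $\tau^*$.

For linear estimators, \eqref{eq:problem} says that the mean squared error is at most $A$ on the cylinder $\{\rho\le1\}$, which is the classical criterion. Unequal error scales are included: to estimate the total of values $Y_i$ whose prediction errors have scales $g_i$, take $y_i=Y_i/g_i$ and $u_i=g_i$. The best known instance is the \emph{size model}. It has sizes $w_i>0$ with $\sum_iw_i=1$, and
\begin{equation}\label{eq:size}
\textstyle d=1,\qquad X_i=u_i=\sqrt{w_i},\qquad \rho(y)=\sum_{i}w_i\left(\frac{Y_i}{w_i}-\sum_{j}Y_j\right)^2 .
\end{equation}

\subsection{Related work}
{\bf Exact answers need symmetry.} For equal sizes, simple random sampling with the sample mean is minimax \citep{BL81}. \citet{SS75} treated unequal sizes for a single draw. \citet{CL83} formulated the problem for bounded deviations from a regression model. They showed that the strategies of \citet{RHC62} and \citet{HH43} are approximately minimax in particular models, and \citet{St89} gave an asymptotic analysis. \citet{GS00} found exact minimax strategies for a class of nearly symmetric parameter spaces, and pointed out that strongly asymmetric spaces are not covered. To our knowledge, that case has stayed open even in the size model. \citet{DCMW19} study a criterion like \eqref{eq:problem} for the whole vector of regression coefficients, with bounds that are tight up to constant factors on worst-case matrices.

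{\bf Balanced designs lose a factor.} A linear strategy has finite risk only if it is exact on the columns of $X$. The cube method \citep{DT04} produces such balance up to a few units. Its variance is usually approximated by the variance of independent sampling applied to regression residuals \citep{DT05}. This quantity corresponds to the lower bound of \citet{GJ65}, which regression estimators attain asymptotically under regularity conditions \citep{IF82}. Finite-sample guarantees come from discrepancy theory \citep{BG17,Ba19,HSSZ24}. They inflate the variance by a factor larger than one, so they do not locate the optimum within a number of observations that is independent of the sample size.

{\bf A hint from optimization.} \citet{TSBR22}, building on \citet{STR21}, analyze stochastic gradient methods through a \emph{weighted $AB$ inequality}. It bounds the variance of a sampling by a weighted sum of squares minus $B$ times the squared mean. We observe that its case $B=A$ is precisely \eqref{eq:problem} in the size model. In their list of samplings, importance sampling has $B=A$ but no finite population correction. Independent sampling has the correction, with weights proportional to the odds of inclusion, but it has $B=0$. They also study compositions of samplings.

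{\bf Our aim.} We construct a composition that has both advantages, and show that the negative term is what is needed to solve the minimax problem.

\subsection{Summary of contributions}
$\bullet$ We prove that any point of $[0,1]^n$ can be rounded without bias, preserving $q$ linear constraints and leaving at most $4q-1$ coordinates fractional, with covariance dominated by that of independent rounding \emph{with constant one} (Theorem~\ref{thm:round}). This turns the residual variance formula into a finite-sample upper bound for our design (Theorem~\ref{thm:design}).\\
$\bullet$ We determine $\tau^*(A)$ within $4d+6$ observations and $\unb(A)$ within $4d+2$, for all $u$, $X$ and $A$ (Theorem~\ref{thm:main} and Table~\ref{tbl}). For unbiased non-adaptive strategies, the result extends to every sign-symmetric set of prediction errors (Theorem~\ref{thm:sym}).\\
$\bullet$ We show that an additive error of order $d$ is achievable in polynomial time, and is the best possible unless ${\rm P}={\rm NP}$ (Theorems~\ref{thm:poly} and~\ref{thm:hard}).

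\section{Assumptions and Definitions}
We impose no conditions on $u$ and $X$, and allow the following strategies.

\begin{definition}[Strategy]
A \emph{strategy of size $\tau$} draws a random seed, reads at most $\tau$ entries of $y$ one after another, and returns a number $\hat t(y)$. Every decision is a measurable function of the seed and of the entries read so far. The strategy is \emph{non-adaptive} if the set of entries read depends only on the seed. It is \emph{linear} if $\hat t(y)=\inp{c}{y}$ for a random vector $c$ that depends only on the seed and has at most $\tau$ nonzero entries. It is \emph{unbiased} if $\Exp{\hat t(y)}=\inp{u}{y}$ for all $y$.
\end{definition}

All our upper bounds use linear strategies. The next assumption is needed only in Section~\ref{sec:sym}.

\begin{assumption}\label{ass:sym}
The set $K\subset\R^n$ is nonempty and invariant under changing the sign of any coordinate.
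\end{assumption}

\subsection{The weighted $AB$ inequality as a minimax criterion}
In the terminology of \citet{TSBR22}, an unbiased estimator ${\bf S}$ of $\bar a=\frac1n\sum_ia_i$ satisfies the weighted $AB$ inequality if
\begin{equation}\label{eq:AB}
\textstyle \Exp{\norm{{\bf S}(a_1,\dots,a_n)-\bar a}^2}\le A\sum_{i}\frac{\norm{a_i}^2}{n^2w_i}-B\norm{\bar a}^2\qquad\forall a_1,\dots,a_n .
\end{equation}
For scalars $a_i=n\sqrt{w_i}\,y_i$, we have $\bar a=\inp{u}{y}$ in the model \eqref{eq:size}. The right-hand side with $B=A$ is then $A(\norm{y}^2-\inp{u}{y}^2)=A\rho(y)$. For general $X$, criterion \eqref{eq:problem} is the same inequality with a negative term of rank up to $d$.

\subsection{Population-dependent sample sizes}
Our answers are expressed through two quantities.

\begin{definition}\label{def:T}
For $m\in\R^n$ and $A>0$, let
\[
T_A(m):=\sum_{i=1}^n\frac{m_i^2}{m_i^2+A},\qquad
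T^*_A:=\min\left\{T_A(u+b)\ :\ X^\top b=0,\ \norm{b}^2\le A\right\}.
\]
\end{definition}
The vector $b$ will be the bias of the estimation weights.

\begin{table}[t]
\centering
\caption{Sample size needed for risk $A$ in the size model \eqref{eq:size}.}
\label{tbl}
\renewcommand{\arraystretch}{1.5}
\begin{tabular}{|lcc|}
\hline
Strategy & Sample size & In Example~\ref{ex:gap}\\
\hline
\citet{RHC62} & $\ge\frac{n}{1+(n-1)A}$ & $\ge k^2/2$\\
Unbiased, with $\pi_i=\min\{1,\lambda w_i\}$ & $\ge\sum_i\min\left\{1,\frac{w_i}{w_{\min}+A}\right\}$ & $\ge k-1$\\
\citet{HH43} & $\ge\sum_i\left(1-(1-w_i)^{1/A}\right)$ & $\ge0.63k$\\
Unbiased (new) & $\le\left\lceil\sum_i\frac{w_i}{w_i+A}\right\rceil+6$ & $\le\lceil k/2\rceil+8$\\
Biased (new) & $\le\lceil T_A^*\rceil+10$ & ---\\
\hline
Every unbiased strategy & $\ge\sum_i\frac{w_i}{w_i+A}$ & $\ge k/2$\\
Every strategy & $\ge T_A^*$ & ---\\
\hline
\end{tabular}

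\smallskip
{\small Notation: $\pi_i=$ inclusion probability of unit $i$; $w_{\min}=\min_iw_i$. Repeated draws are counted once.}
\end{table}

\section{A General and Sharp Analysis of Balanced Sampling}
Fix $Z\in\R^{n\times q}$ with $q\ge1$. For $x\in[0,1]^n$, let $F(x):=\{i:0<x_i<1\}$. For a symmetric matrix $M$, we write $\Diag(M)$ for its diagonal part, $M_+$ for its positive semidefinite part, and $M_{I}$ for its principal submatrix on $I$.

\begin{theorem}\label{thm:round}
For every $\pi\in[0,1]^n$, there is a random vector $x\in[0,1]^n$ with finitely many values such that $Z^\top x=Z^\top\pi$ and $|F(x)|\le4q-1$ always hold, and
\[
\Exp{x}=\pi,\qquad \Cov(x)\preceq\Diag\left(\pi_1(1-\pi_1),\dots,\pi_n(1-\pi_n)\right).
\]
\end{theorem}

The number $4q-1$ cannot be replaced by $q$ (Example~\ref{ex:q}). By convex duality, it is enough to bound $\tr(\Sigma\Cov(x))$ for one given matrix $\Sigma\succeq0$ at a time. \citet{RZ25} use a reduction of this kind for experimental design. Algorithm~\ref{alg:round} handles a given $\Sigma$ by composing two random walks. Their elementary step is the usual one of the cube method and of pipage rounding \citep{DT04,AS04}.

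\begin{algorithm}[t]
\caption{\alg{Walk}$(x,J,H)$}
\label{alg:walk}
\begin{algorithmic}[1]
\STATE \textbf{Input:} point $x\in[0,1]^n$, set $J\subseteq[n]$, symmetric matrix $H$
\WHILE{some $\xi\ne0$ supported on $J\cap F(x)$ satisfies $Z^\top\xi=0$ and $\xi^\top H\xi\le0$}
\STATE Choose such a $\xi$ by a fixed rule
\STATE Find the largest $s_+,s_->0$ with $x+s_+\xi\in[0,1]^n$ and $x-s_-\xi\in[0,1]^n$
\STATE Replace $x$ by $x+s_+\xi$ with probability $\frac{s_-}{s_++s_-}$, and by $x-s_-\xi$ otherwise
\ENDWHILE
\STATE \textbf{return} $x$
\end{algorithmic}
\end{algorithm}

\begin{algorithm}[t]
\caption{\alg{Round}$(\pi,\Sigma)$}
\label{alg:round}
\begin{algorithmic}[1]
\STATE \textbf{Input:} point $\pi\in[0,1]^n$, matrix $\Sigma\succeq0$
\STATE $O=\Sigma-\Diag(\Sigma)$ and $x'=\alg{Walk}(\pi,[n],O)$
\STATE \textbf{if} $|F(x')|\le4q-1$ \textbf{then return} $x'$
\STATE $v_i=x_i'(1-x_i')$ for all $i$
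\STATE Let the \emph{reserve} $R$ consist of the $2q$ indices in $F(x')$ with the largest $\Sigma_{ii}v_i$
\STATE $J=F(x')\setminus R$, \ $V=\Diag(v_i)_{i\in J}$, \ $G=V^{1/2}O_JV^{1/2}$
\STATE $\Sigma'=V^{-1/2}G_+V^{-1/2}$, extended by zeros outside $J$
\STATE \textbf{return} $\alg{Walk}(x',J,\Sigma'-2\Diag(\Sigma'))$
\end{algorithmic}
\end{algorithm}

\begin{lemma}\label{lem:round}
The output $x$ of Algorithm~\ref{alg:round} satisfies $\Exp{x}=\pi$, $Z^\top x=Z^\top\pi$, $|F(x)|\le4q-1$, and
\[
\textstyle\Exp{(x-\pi)^\top\Sigma(x-\pi)}\le\sum_i\Sigma_{ii}\pi_i(1-\pi_i).
\]
\end{lemma}

The proofs are in Appendix~\ref{app:round}, and the idea is as follows. The first walk takes only steps that are no worse than independent rounding. When it stops, the remaining matrix $G$ has trace zero and at most $q$ negative eigenvalues. Its positive part is therefore no larger than the variance of $q$ coordinates, however many coordinates remain. The second walk loses a factor of two, but only on this small part. Leaving the reserve unrounded saves enough to cover the loss.

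\subsection{From rounding to sampling}
We call $\pi\in[0,1]^n$ \emph{admissible} for $m\in\R^n$ if $\pi_i>0$ whenever $m_i\ne0$, and we use the convention $0/0=0$.

\begin{theorem}\label{thm:design}
Let $\pi$ be admissible for $m$. There is a random vector $c$ with $\Exp{c}=m$ and at most $\lceil\sum_i\pi_i\rceil+4d+2$ nonzero entries such that
\begin{equation}\label{eq:resid}
\Var\inp{c}{y}\le\min_{\beta\in\R^d}\ \sum_{i=1}^n\frac{(1-\pi_i)m_i^2}{\pi_i}\left(y_i-\inp{X_i}{\beta}\right)^2\qquad\forall y\in\R^n .
\end{equation}
\end{theorem}
\begin{proof}
Apply Theorem~\ref{thm:round} with $q=d+1$ and rows $Z_i=(1,\frac{m_i}{\pi_i}X_i)$, and put $c_i=\frac{m_i}{\pi_i}x_i$. Then $\Exp{c}=m$ and $X^\top c=X^\top m$. Hence $\Var\inp{c}{y}=\Var\inp{c}{y-X\beta}$ for every $\beta$, and the covariance bound gives \eqref{eq:resid}.

Next, $\sum_ix_i=\sum_i\pi_i$. If $F(x)$ is empty, $x$ has $\sum_i\pi_i$ nonzero entries. Otherwise, at most $\lceil\sum_i\pi_i\rceil-1$ entries equal one, and at most $4d+3$ are fractional.
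\end{proof}

All but $4d+3$ of the sampled units receive the Horvitz--Thompson weight $m_i/\pi_i$. The others receive a fraction of it.

\section{Balanced Sampling: Application to the Minimax Problem}
We can now state the main result.

\begin{theorem}\label{thm:main}
For all $u\in\R^n$, $X\in\R^{n\times d}$ and $A>0$,
\begin{align}
\lceil T_A(u)\rceil&\le\unb(A)\le\lceil T_A(u)\rceil+4d+2,\label{eq:unb}\\
\lceil T_A^*\rceil&\le\tau^*(A)\le\lceil T_A^*\rceil+4d+6.\label{eq:all}
\end{align}
The upper bounds are attained by linear strategies.
\end{theorem}

We prove the upper bounds in the next two subsections, and the lower bounds in Appendix~\ref{app:lower}.

\subsection{Odds proportional to size}\label{sec:odds}
Take $m=u$ and $\pi_i=u_i^2/(u_i^2+A)$ in Theorem~\ref{thm:design}. Every coefficient $(1-\pi_i)u_i^2/\pi_i$ is at most $A$, so the variance is at most $A\rho(y)$. This proves the upper bound in \eqref{eq:unb}.

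In the size model, this choice reads $\pi_i/(1-\pi_i)=w_i/A$. The customary choice of probabilities proportional to size can need almost twice as many observations, and the Rao--Hartley--Cochran strategy can lose an unbounded factor (Example~\ref{ex:gap}).

\subsection{A negative term pays for the bias}\label{sec:bias}
Let $b\neq0$ satisfy $X^\top b=0$ and $\norm{b}^2\le A$. Put $m=u+b$ and $\pi_i=m_i^2/(m_i^2+A)$. We apply Theorem~\ref{thm:design} to the matrix $[X\ b]$, so that the sample is also balanced on the bias direction. Since $b$ is orthogonal to the columns of $X$,
\[
\Var\inp{c}{y}\le A\min_{\beta,s}\norm{y-X\beta-sb}^2=A\rho(y)-\frac{A}{\norm{b}^2}\inp{b}{y}^2\le A\rho(y)-\inp{b}{y}^2 .
\]
The squared bias of $\inp{c}{y}$ is $\inp{b}{y}^2$, and the last term cancels it. Thus the risk is at most $A$, with at most $\lceil T_A(u+b)\rceil+4d+6$ observations. The case $b=0$ was treated above. Minimizing over $b$ proves the upper bound in \eqref{eq:all}.

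\begin{corollary}[The price of unbiasedness]\label{cor:price}
We have $\unb(A)\le\tau^*(A)+2\sqrt{\tau^*(A)}+4d+4$. The order $\sqrt{\tau^*(A)}$ is attained in the size model.
\end{corollary}
\begin{proof}
The map $s\mapsto s/\sqrt{s^2+A}$ is $A^{-1/2}$-Lipschitz, hence so is $m\mapsto\sqrt{T_A(m)}$. It follows that $\sqrt{T_A(u)}\le\sqrt{T_A^*}+1$, and Theorem~\ref{thm:main} gives the inequality. The second claim is Example~\ref{ex:bias}.
\end{proof}

In particular, there are populations in the size model for which no unbiased strategy is minimax.

\subsection{Other sets of prediction errors}\label{sec:sym}
Deviations from the regression model can also be bounded in other ways, for instance unit by unit. Let $\mathcal{R}(\tau)$ be the infimum, over unbiased non-adaptive strategies of size $\tau$, of the worst mean squared error on $\{X\beta+r:\beta\in\R^d,\ r\in K\}$. Define
\[
\Gamma(\tau):=\inf\left\{\sup_{r\in K}\sum_{i=1}^n\frac{(1-\pi_i)u_i^2}{\pi_i}r_i^2\ :\ \pi\text{ admissible for }u,\ \sum_{i=1}^n\pi_i\le\tau\right\}.
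\]

\begin{theorem}\label{thm:sym}
Suppose that Assumption~\ref{ass:sym} holds. Then $\mathcal{R}(\tau+4d+2)\le\Gamma(\tau)\le\mathcal{R}(\tau)$ for every integer $\tau\ge1$.
\end{theorem}

The first inequality is immediate from Theorem~\ref{thm:design} with $m=u$. The second is the argument of \citet{GJ65}, which we include in Appendix~\ref{app:lower}. Since $\Gamma$ does not depend on $X$, each unknown regression coefficient costs a bounded number of observations.

\subsection{Optimal samplings for the weighted $AB$ inequality}
\begin{corollary}
Let $T=\sum_iw_i/(w_i+A)$. Every non-adaptive unbiased estimator that satisfies \eqref{eq:AB} with some $B\ge0$ reads at least $T$ of the vectors $a_i$ in expectation. There is one that satisfies \eqref{eq:AB} with $B=A$ and never reads more than $\lceil T\rceil+6$.
\end{corollary}
\begin{proof}
For the first claim, restrict to one coordinate and use Lemma~\ref{lem:unit}. For the second, apply the linear strategy of Section~\ref{sec:odds} to every coordinate with the same $c$, and add up the variances.
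\end{proof}

\section{Computational Aspects}
The proof of Theorem~\ref{thm:round} uses a separation argument, and $T_A^*$ is defined by a nonconvex problem. A few more observations remove both obstacles. In the next theorem we count exact arithmetic operations, symmetric eigendecompositions and coin flips with given probabilities.

\begin{theorem}\label{thm:poly}
An unbiased linear strategy with risk at most $A$ and size at most $\unb(A)+4d+4$ can be sampled with a number of operations polynomial in $n$ and $d$. After solving one linear program of polynomial size, the same holds for a linear strategy with risk at most $A$ and size at most $\tau^*(A)+5d+10$.
\end{theorem}

\begin{theorem}\label{thm:hard}
There is a constant $\gamma>0$ such that, given rational $u$, $X$ and $A$, it is NP-hard to approximate $\tau^*(A)$ within additive error $\gamma d$.
\end{theorem}

Both proofs are in Appendix~\ref{app:comp}. Three limitations should be noted. We do not identify the exact optimum for fixed $d$. Our polynomial has high degree, and we make no claim of practical speed. Lastly, criterion \eqref{eq:problem} is scale-free, so the lower bound in \eqref{eq:all} does not cover biased nonlinear estimators that are tuned to a known upper bound on $\rho(y)$.

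\appendix

\section{Auxiliary Facts}
\begin{enumerate}
\item If $x\in[0,1]$ is random with mean $p$, then
\begin{equation}\label{aux:var}
\Var x=p(1-p)-\Exp{x(1-x)}\le p(1-p).
\end{equation}
\item For a square-integrable random variable $c$, the Cauchy--Schwarz inequality gives
\begin{equation}\label{aux:cs}
\Exp{c}^2\le\Prob(c\ne0)\left(\Exp{c}^2+\Var c\right).
\end{equation}
\item The number of positive eigenvalues of a symmetric matrix $M$ is the largest dimension of a subspace on which $M$ is positive definite. It does not increase under $M\mapsto L^\top ML$, and it is unchanged if $L$ is invertible.
\item The function $\phi(s):=s^2/(1+s^2)$ satisfies $0\le\phi\le1$, $|\phi'|\le1$ and $\phi''\le2$.
\end{enumerate}

\section{Examples of Populations}
We first justify the first three rows of Table~\ref{tbl}. With group sizes $n_1,\dots,n_\tau$, the strategy of \citet{RHC62} has variance
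\[
\frac{\sum_jn_j^2-n}{n(n-1)}\rho(y)\ge\frac{n-\tau}{\tau(n-1)}\rho(y),
\]
which gives the first row. If $\pi_i=\min\{1,\lambda w_i\}$, then Lemma~\ref{lem:unit} applied to the smallest unit forces $\lambda\ge1/(w_{\min}+A)$, which gives the second. With $s$ draws, the strategy of \citet{HH43} has variance $\rho(y)/s$, and it includes unit $i$ with probability $1-(1-w_i)^s$. This gives the third.

\begin{example}\label{ex:gap}
In the size model, let $n=k^2+k+1$ and $A=1/n$. Take $k$ units of size $A$, one unit of size $k^2A$, and $k^2$ units of size $A/k^2$. Then $k/2\le T_A(u)\le k/2+2$. The first three rows of Table~\ref{tbl} are at least $n/2$, $k/(1+k^{-2})$ and $(1-1/e)k$, respectively.
\end{example}

\begin{example}\label{ex:bias}
In the size model, let $A=1/(10k)$. Take $k$ units of size $A$ and $k$ units of size $9A$. Then $u_i/\sqrt A\in\{1,3\}$ and $T_A(u)=1.4k$. Put $t=(10k)^{-1/2}$, and let $b_i/\sqrt{A}$ equal $-3t$ on the first group and $t$ on the second. Then $\inp{u}{b}=0$ and $\norm{b}^2=A$. Since $\phi'(1)=0.5$, $\phi'(3)=0.06$ and $\phi''\le2$,
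\[
T_A^*\le1.4k-1.44kt+1\le1.4k-0.45\sqrt k+1 .
\]
By Theorem~\ref{thm:main}, $\unb(A)\ge1.4k$, while $\tau^*(A)\le1.4k-0.45\sqrt k+12$.
\end{example}

\begin{example}\label{ex:q}
Let $n=q+1$ and $\pi_i=1/2$, with the constraints $x_1=\dots=x_{q+1}$. If $|F(x)|\le q$, then $x$ is the zero vector or the all-ones vector. So $\Cov(x)$ has the eigenvalue $(q+1)/4>1/4$.
\end{example}

\section{Missing Proofs}\label{app:round}

\begin{lemma}\label{lem:walk}
Algorithm~\ref{alg:walk} stops after at most $n$ steps. Its output $x^+$ agrees with the input $x$ outside $J$, and satisfies:
\begin{enumerate}
\item[(i)] $\Exp{x^+}=x$ and $Z^\top x^+=Z^\top x$;
\item[(ii)] $\Exp{(x^+-x)^\top H(x^+-x)}\le0$;
\item[(iii)] for every $I\subseteq J\cap F(x^+)$, the matrix $H_I$ has at least $|I|-q$ positive eigenvalues.
\end{enumerate}
\end{lemma}
\begin{proof}
Each step makes one more coordinate integral, and integral coordinates never move. The increments have conditional mean zero, are supported on $J$, and lie in the kernel of $Z^\top$. This gives (i). In (ii), the cross terms between different increments have mean zero, and each increment contributes a nonpositive amount. At termination, $H$ is positive definite on the space of vectors $\xi$ supported on $I$ with $Z^\top\xi=0$. This space has dimension at least $|I|-q$, which gives (iii).
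\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:round}]
Unbiasedness and the constraints follow from Lemma~\ref{lem:walk}(i). Let $\zeta:=x-x'$. If the algorithm returns $x'$, then $\zeta=0$, and we put $\theta:=0$. Otherwise, we put $\theta:=\max_{i\in J}\Sigma_{ii}v_i$. Steps 1 and 2 concern the latter case.

\emph{Step 1: the number of fractional coordinates.} This is a dimension count in the spirit of \citet{BG17}. Let $I=J\cap F(x)$, and suppose that $|I|\ge2q$. Write $\Sigma'_I=D^{1/2}CD^{1/2}$, where $D=\Diag(\Sigma'_I)$ and $C\succeq0$ has unit diagonal. (If $D_{ii}=0$, let the $i$th row and column of $C$ be those of the identity.) By Lemma~\ref{lem:walk}(iii) for the second walk, $D^{1/2}(C-2\,{\rm Id})D^{1/2}$ has at least $|I|-q\ge|I|/2$ positive eigenvalues. Hence $C$ has at least $|I|/2$ eigenvalues larger than $2$. This contradicts $C\succeq0$ and $\tr C=|I|$. Therefore
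\[
|F(x)|=|R|+|I|\le4q-1 .
\]

\emph{Step 2: the loss of the second walk.} By Lemma~\ref{lem:walk}(iii) for the first walk, $O_J$ has at least $|J|-q$ positive eigenvalues, and so does $G$. Thus $G$ has at most $q$ negative eigenvalues. Since $\Sigma\succeq0$,
\[
G\succeq-\Diag(\Sigma_{ii}v_i)_{i\in J}\succeq-\theta\,{\rm Id}.
\]
The diagonal of $G$ is zero, so $\tr G=0$. These three facts give $\tr G_+\le q\theta$.

The vector $\zeta$ is supported on $J$, and $O_J\preceq\Sigma'_J$ because $G\preceq G_+$. Using Lemma~\ref{lem:walk}(ii) for the second walk and then \eqref{aux:var}, we obtain
\begin{equation}\label{eq:loss}
\begin{aligned}
\Exp{\zeta^\top O\zeta\mid x'}&\le\Exp{\zeta^\top\Sigma'\zeta\mid x'}\le2\sum_{i\in J}\Sigma'_{ii}\,\Exp{\zeta_i^2\mid x'}\\
&\le2\sum_{i\in J}\Sigma'_{ii}v_i=2\tr G_+\le2q\theta .
\end{aligned}
\end{equation}

\emph{Step 3: the composition.} Since $\Exp{\zeta\mid x'}=0$, Lemma~\ref{lem:walk}(ii) for the first walk and \eqref{eq:loss} give
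\[
\Exp{(x-\pi)^\top O(x-\pi)}=\Exp{(x'-\pi)^\top O(x'-\pi)}+\Exp{\zeta^\top O\zeta}\le2q\,\Exp{\theta}.
\]
The $2q$ reserve coordinates do not move in the second walk, and each has $\Sigma_{ii}v_i\ge\theta$. So $\sum_i\Sigma_{ii}x_i(1-x_i)\ge2q\theta$, which also holds trivially when $\theta=0$. By \eqref{aux:var},
\[
\sum_i\Sigma_{ii}\Var x_i\le\sum_i\Sigma_{ii}\pi_i(1-\pi_i)-2q\,\Exp{\theta}.
\]
Adding the last two displays proves the lemma.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:round}]
The set $\mathcal{X}=\{x\in[0,1]^n:Z^\top x=Z^\top\pi,\ |F(x)|\le4q-1\}$ is compact. So is the convex hull of the pairs $(x,(x-\pi)(x-\pi)^\top)$ with $x\in\mathcal{X}$. Its section $\mathcal{M}$ at first component $\pi$ consists of the covariances of the finitely supported distributions on $\mathcal{X}$ with mean $\pi$. The set $\mathcal{M}$ is compact and convex, and it is nonempty by Lemma~\ref{lem:round}.

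Let $\Lambda=\Diag(\pi_i(1-\pi_i))_{i\in[n]}$, and suppose that $\mathcal{M}$ misses the closed convex set $\{M:M\preceq\Lambda\}$. Strict separation gives a symmetric $\Sigma$ with
\[
\min_{M\in\mathcal{M}}\tr(\Sigma M)>\sup_{M\preceq\Lambda}\tr(\Sigma M).
\]
The supremum is finite only if $\Sigma\succeq0$, and it then equals $\tr(\Sigma\Lambda)$. This contradicts Lemma~\ref{lem:round}.
\end{proof}

\section{Missing Proofs: Lower Bounds}\label{app:lower}

\begin{lemma}\label{lem:unit}
Suppose that an unbiased strategy has variance at most $A$ at the inputs $\pm e_i$, where $e_i$ is the $i$th standard basis vector. Then, on input $0$, it reads entry $i$ with probability at least $u_i^2/(u_i^2+A)$.
\end{lemma}
\begin{proof}
Run the strategy on $0$, $e_i$ and $-e_i$ with the same seed, and let $c=\frac12(\hat t(e_i)-\hat t(-e_i))$. Then $\Exp{c}=u_i$ and $\Var c\le A$. If entry $i$ is not read on input $0$, the three runs coincide and $c=0$. Now apply \eqref{aux:cs}.
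\end{proof}

Let $P$ be the orthogonal projection onto the kernel of $X^\top$, so that $\rho(y)=y^\top Py$. The next lemma reduces all strategies to linear ones. It rests on the standard fact that adaptivity and nonlinearity do not help under a Gaussian prior \citep{TWW88}.

\begin{lemma}\label{lem:lin}
Suppose that a strategy of size $\tau$ has risk at most $A$. For every $\eta>0$, there is a finitely supported random vector $c$ with at most $\tau$ nonzero entries such that
\[
\Exp{(c-u)(c-u)^\top}\preceq AP+\eta\,{\rm Id}.
\]
\end{lemma}
\begin{proof}
Let $\mathcal{C}$ be the convex hull of the matrices $(c-u)(c-u)^\top$, where $c$ has at most $\tau$ nonzero entries. Suppose that $\mathcal{C}$ misses the open convex set $\{M:M\prec AP+\eta\,{\rm Id}\}$. Separation gives a nonzero $\Sigma\succeq0$ such that, for all these $c$,
\begin{equation}\label{eq:sep}
(c-u)^\top\Sigma(c-u)\ge A\tr(\Sigma P)+\eta\tr\Sigma .
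\end{equation}

Draw $y\sim N(0,\Sigma)$ independently of the seed. For $|S|\le\tau$, write $\Exp{\inp{u}{y}\mid y_S}=\inp{c^S}{y}$ with $c^S$ supported on $S$. The remainder $\inp{u-c^S}{y}$ is centered and independent of $y_S$.

Fix the seed, and let $\mathcal{E}_S$ be the event that the strategy reads exactly the set $S$. This event is determined by $y_S$, and on it the output is a function of $y_S$. Therefore
\[
\Exp{(\hat t(y)-\inp{u}{y})^2\,{\bf 1}_{\mathcal{E}_S}}\ge\Prob(\mathcal{E}_S)\,(c^S-u)^\top\Sigma(c^S-u).
\]
We sum over $S$, average over the seed, and use \eqref{eq:sep}. The mean squared error is then larger than $A\tr(\Sigma P)=A\,\Exp{\rho(y)}$, which contradicts \eqref{eq:problem}.
\end{proof}

\begin{proof}[Proof of the lower bounds in Theorem~\ref{thm:main}]
Since $\rho(\pm e_i)\le1$, summing Lemma~\ref{lem:unit} over $i$ gives $\unb(A)\ge T_A(u)$.

For \eqref{eq:all}, take $c$ from Lemma~\ref{lem:lin} with $\tau=\tau^*(A)$, and let $b_\eta=\Exp{c}-u$. Then
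\[
\Cov(c)+b_\eta b_\eta^\top\preceq AP+\eta\,{\rm Id}.
\]
In particular, $\Var c_i\le A+\eta$, and \eqref{aux:cs} yields
\[
\tau^*(A)\ge\sum_i\Prob(c_i\ne0)\ge T_{A+\eta}(u+b_\eta).
\]
The vectors $b_\eta$ stay bounded as $\eta\to0$, so they have a limit point $b$. It satisfies $bb^\top\preceq AP$, which implies $X^\top b=0$ and $\norm{b}^2\le A$. By continuity, $\tau^*(A)\ge T_A(u+b)\ge T_A^*$. Both sample sizes are integers, so we may round the bounds up.
\end{proof}

\begin{proof}[Proof of the second inequality in Theorem~\ref{thm:sym}]
Consider an unbiased non-adaptive strategy of size $\tau$ with finite worst-case error and inclusion probabilities $\pi_i$. Then $\sum_i\pi_i\le\tau$. If $\pi_i=0$, the output has the same mean at $0$ and at $e_i$, so $u_i=0$. Thus $\pi$ is admissible for $u$.

Fix $r\in K$, and let $y_i=\epsilon_ir_i$ with independent uniform signs $\epsilon_i$. Then $y\in K$. For each seed, let $c_i={\rm E}_\epsilon[\hat t(y)\epsilon_i]$. Bessel's inequality gives
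\[
{\rm E}_\epsilon\left[(\hat t(y)-\inp{u}{y})^2\right]\ge\sum_i(c_i-u_ir_i)^2 .
\]
Over the seed, $c_i$ has mean $u_ir_i$, and it vanishes when entry $i$ is not read. By \eqref{aux:cs}, $\Var c_i\ge(1-\pi_i)u_i^2r_i^2/\pi_i$. It remains to average over the seed and take the supremum over $r$.
\end{proof}

\section{Missing Proofs: Computation}\label{app:comp}

\begin{proof}[Proof of Theorem~\ref{thm:poly}]
We may assume $n\ge2$.

\emph{Step 1: Theorem~\ref{thm:design} in polynomial time, with two more observations.} Let $\pi_i'=\pi_i+1/n$ if $\pi_i\le1-2/n$, and $\pi_i'=1$ otherwise. Then
\begin{equation}\label{eq:slack}
\sum_i\pi_i'\le\sum_i\pi_i+2,\qquad\left(1+\frac1n\right)\frac{(1-\pi_i')m_i^2}{\pi_i'}\le\frac{(1-\pi_i)m_i^2}{\pi_i}.
\end{equation}
Define $Z$ as in the proof of Theorem~\ref{thm:design}, with $\pi'$ in place of $\pi$. Let $I=F(\pi')$. If $I$ is empty, take $x=\pi'$. Otherwise, let $\Lambda=\Diag(\pi_i'(1-\pi_i'))_{i\in I}$, and let $\mathcal{W}$ be the set of positive semidefinite matrices on $I$ with trace one.

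We run online gradient ascent \citep{Zi03} from any $W_1\in\mathcal{W}$, with stepsize $\alpha=n^{-5}$, for $N=2n^6$ rounds:
\[
x^t=\alg{Round}(\pi',\Lambda^{-1/2}W_t\Lambda^{-1/2}),\quad g_t=\Lambda^{-1/2}(x^t-\pi')_I,\quad W_{t+1}={\rm proj}_{\mathcal{W}}(W_t+\alpha g_tg_t^\top).
\]
Here the matrix passed to \alg{Round} is extended by zeros, and the projection is in the Frobenius norm. Each step of \alg{Walk} and each projection takes an eigendecomposition and polynomially many other operations.

By Lemma~\ref{lem:round}, conditionally on the past, $x^t$ has mean $\pi'$ and $g_t^\top W_tg_t$ has mean at most $\tr W_t=1$. Since $\pi'_i\in[1/n,1-1/n]$ on $I$, we have $\norm{g_t}^2\le n^2$. For any fixed unit vector $z$,
\[
\norm{W_{t+1}-zz^\top}_F^2\le\norm{W_t-zz^\top}_F^2+2\alpha\left(g_t^\top W_tg_t-\inp{g_t}{z}^2\right)+\alpha^2n^4 .
\]
Summing over $t$ and using $\norm{W_1-zz^\top}_F^2\le2$, we get
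\[
\frac1N\sum_{t=1}^N\Exp{\inp{g_t}{z}^2}\le1+\frac1{\alpha N}+\frac{\alpha n^4}2=1+\frac1n .
\]
Return $x=x^t$ for an independent uniform $t\in[N]$. This vector satisfies Theorem~\ref{thm:round} for $\pi'$, with an extra factor $1+1/n$ in the covariance bound. By \eqref{eq:slack}, the weights $c_i=m_ix_i/\pi_i'$ satisfy \eqref{eq:resid} for $\pi$, and at most $\lceil\sum_i\pi_i\rceil+4d+4$ of them are nonzero. Together with Section~\ref{sec:odds} and \eqref{eq:unb}, this proves the first claim.

\emph{Step 2: computing the bias.} We use a Shapley--Folkman argument \citep{AE76}. Divide $u$ by $\sqrt A$, so that $A=1$. Consider the following linear program over probability vectors $(p_{is})_s$, one for each $i$, on the grid $s\in\{j/n:|j|\le n\}$:
\[
\min\ \sum_{i,s}p_{is}\phi(u_i+s)\qquad\text{subject to}\qquad\sum_{i,s}p_{is}sX_i=0,\qquad\sum_{i,s}p_{is}s^2\le1+\frac1{4n}.
\]
Round each coordinate of a minimizer in Definition~\ref{def:T} to its neighbors on the grid, without bias. Each rounding has variance at most $1/(4n^2)$. Since $\phi''\le2$, we obtain a feasible point of value at most $T_A^*+1/(4n)$.

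A basic optimal solution has at most $n+d+1$ nonzero variables. So all but $d+1$ of its probability vectors are point masses. The means $b_i=\sum_sp_{is}s$ therefore satisfy
\[
X^\top b=0,\qquad\norm{b}\le1+\frac1{8n},\qquad T_A(u+b)\le T_A^*+\frac1{4n}+d+1 .
\]
Shrinking $b$ into the unit ball changes $T_A(u+b)$ by at most $\sqrt n/(8n)$. We thus obtain a feasible $b$ with $T_A(u+b)\le\tau^*(A)+d+2$. The construction of Section~\ref{sec:bias}, implemented by Step 1 with $d+1$ auxiliary variables, has size at most $\tau^*(A)+d+2+4(d+1)+4=\tau^*(A)+5d+10$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:hard}]
An instance of three-dimensional matching consists of three disjoint sets of size $k$ and of $n$ triples, each with one element from each set. \citet{Pe94} proved that, for some $\gamma_0>0$, it is NP-hard to distinguish instances with $k$ disjoint triples from instances with at most $(1-\gamma_0)k$ disjoint triples.

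Let $d=3k$, and let $X\in\{0,1\}^{n\times d}$ be the incidence matrix of triples and elements. Compute a rational solution $u$ of $X^\top u={\bf 1}$. If none exists, there is no perfect matching and the instance is decided. Otherwise, put $A=2\norm{u}^2+2k$.

Suppose that a perfect matching exists, and let $c$ be its indicator vector. Then $X^\top(c-u)=0$ and $\norm{c-u}^2\le A$. Hence $\inp{c-u}{y}^2\le A\rho(y)$ for all $y$, and $\tau^*(A)\le k$.

Suppose now that at most $(1-\gamma_0)k$ triples are disjoint. Apply Lemma~\ref{lem:lin} with $\tau=\tau^*(A)$ and $\eta<\norm{X}_F^{-2}$. As $PX=0$, we get $\Exp{\norm{X^\top c-{\bf 1}}^2}<1$. For some value of $c$, all entries of $X^\top c$ are therefore nonzero, so at most $\tau$ triples cover all $3k$ elements. List these triples in any order. Those that cover three new elements are pairwise disjoint, and each of the others covers at most two new elements. Thus $3k\le2\tau+(1-\gamma_0)k$, that is,
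\[
\tau^*(A)\ge k+\frac{\gamma_0d}{6}.
\]
An approximation within $\gamma_0d/13$ separates the two cases.
\end{proof}

\end{document}
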